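# Sublevel representations without critical points of closed epi-Lipschitz sets in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonempty proper closed subset of a normed space is known to be epi-Lipschitz exactly when it is the zero sublevel set of a Lipschitz function with no Clarke critical point on the boundary of the set. We prove that, in every infinite-dimensional normed space, the function can be chosen with no critical point at all, while being 1-Lipschitz and equal to the signed distance near the boundary. A second choice, only locally Lipschitz, is arbitrarily close to the signed distance. In finite dimensions, such a set has a locally Lipschitz representation without critical points if and only if the complement of its boundary has no bounded component. An application to systems of constraints is given.

**Keywords** Epi-Lipschitz set · Clarke subdifferential · Critical point · Signed distance function · Constraint qualification

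**Mathematics Subject Classification** 49J52 · 46T20 · 90C48

## 1 Introduction

Let $S$ be a closed subset of a real normed space $X$, with $\emptyset\ne S\ne X$. The *interior tangent cone* $I(S;x)$ at $x\in S$ consists of the vectors $v$ for which there are $\varepsilon>0$ and neighbourhoods $U$ of $x$ and $U'$ of $v$ with
$$S\cap U+\,]0,\varepsilon[\,U'\subset S .$$
Following Rockafellar [18,19], $S$ is *epi-Lipschitz at $x$* if $I(S;x)\neq\emptyset$, and *epi-Lipschitz* if this holds at all its points. Near a boundary point, the property means that $S$ is the epigraph of a Lipschitz function in suitable linear coordinates [18].

We call $x$ a *critical point* of a locally Lipschitz function $g$ if $0$ belongs to the Clarke subdifferential $\partial g(x)$. The *signed distance* $\Delta_S:=d_S-d_{X\setminus S}$ is 1-Lipschitz, negative on $\operatorname{int}S$, zero on $\operatorname{bdry}S$ and positive outside $S$. Czarnecki and Thibault proved the following.

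**Theorem 1.1** [11, Theorems 3.1 and 3.2] *The set $S$ is epi-Lipschitz if and only if $S=\{g\le0\}$ for a Lipschitz function $g$ with no critical point in $\operatorname{bdry}S$. One can take $g=\Delta_S$. Moreover, whether or not $S$ is epi-Lipschitz,*
$$I(S;x)=\{v:\Delta_S^o(x;v)<0\}\quad\text{for all }x\in\operatorname{bdry}S, \tag{1.1}$$
*where $\Delta_S^o$ is the Clarke directional derivative.*

The equivalence is due to Cornet and Czarnecki [8] in finite dimensions, and to Ćwiszewski and Kryszewski [9] and Czarnecki and Gudovich [10] in Banach spaces. Its easy half is the implication, for locally Lipschitz $g$,
$$S=\{g\le c\},\quad x\in S,\quad g^o(x;v)<0\quad\Longrightarrow\quad v\in I(S;x); \tag{1.2}$$
see the proof of [11, Proposition 3.1].

These results qualify the constraint only at the level $0$. At other levels $\Delta_S$ may have critical points, and they may be stable. For the unit ball, the origin remains a minimizer of $\Delta_S$ after the addition of any function with Lipschitz constant less than $1$.

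We show that, **when $X$ is infinite-dimensional, the function in Theorem 1.1 can be chosen without any critical point in $X$, and still 1-Lipschitz and equal to $\Delta_S$ near $\operatorname{bdry}S$** (Theorem 3.2). The space need not be complete, separable or smooth. If $S$ is not epi-Lipschitz, we remove all critical points except those forced by (1.2) (Theorem 3.1). Infinite dimension is necessary, and Theorem 3.3 identifies the finite-dimensional obstruction for locally Lipschitz representations.

The closest work on removing critical points concerns smooth approximation. Azagra and Cepedello Boiso [1] approximated continuous functions on $\ell_2$ by smooth functions without critical points, and other classes of smooth spaces are treated in [2,3,5,15]. In particular, for an open subset $U$ of an infinite-dimensional Banach space with separable dual, Azagra and Jiménez-Sevilla [5] obtain a continuous function with support $\operatorname{cl}U$ which is smooth and has no critical point in $U$. García-Bravo [14] removes the critical points of $C^1$ maps on certain smooth spaces by a modification near the critical set. These theorems do not apply to spaces such as $\ell_1$, $\ell_\infty$ or $C[0,1]$, and they do not combine a global Lipschitz bound with prescribed nonsmooth behaviour along a boundary.

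We borrow the idea of a bounded tube of infinite length from the work of Azagra and Jiménez-Sevilla on Rolle's theorem [4]. Here such tubes are collapsed along their fibres, so that every Lipschitz function composed with the collapsing map has a direction of zero derivative at each point. This map is built in Sect. 2. The representations are proved in Sect. 3, and Sect. 4 deals with systems of constraints.

## 2 Tubes and collapsing maps in Banach spaces

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $t^+:=\max\{t,0\}$ and $[t]:=\min\{t^+,1\}$. The infimum of the Lipschitz constants of a map $F$ on neighbourhoods of $x$ is denoted by $\operatorname{lip}F(x)$. Arguing along segments, one sees that $F$ is $C$-Lipschitz on $X$ if $\operatorname{lip}F\le C$ everywhere. For a continuous function $F\ge0$, it suffices to have this bound on $\{F>0\}$.

For $g$ Lipschitz near $x$, recall that
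$$g^o(x;v):=\limsup_{x'\to x,\ t\downarrow0}t^{-1}\big(g(x'+tv)-g(x')\big).$$
This function is upper semicontinuous in $(x,v)$, continuous and sublinear in $v$, and it is the support function of the weak-$*$ compact convex set $\partial g(x)$ [7]. By separation,
$$0\notin\operatorname{co}\bigcup_{i=1}^m\partial g_i(x)\iff\text{some $v$ satisfies } g_i^o(x;v)<0\text{ for all }i. \tag{2.1}$$
For a map $F$ with values in a normed space, we put
$$dF(x;v):=\lim_{x'\to x,\ t\downarrow0}t^{-1}\big(F(x'+tv)-F(x')\big)$$
when the limit exists. Besides the sum and product rules, we use three direct consequences of the definitions, valid for locally Lipschitz maps.

- **(R1)** In both definitions, $x'+tv$ can be replaced by any $c(x',t)$ such that $t^{-1}(c(x',t)-x')\to v$.
- **(R2)** If $d\Phi(x;z)=v$, then $(g\circ\Phi)^o(x;z)\le g^o(\Phi(x);v)$. Also $d(F\circ\Phi)(x;z)=dF(\Phi(x);v)$ whenever the right side exists, as it does for $v=0$.
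- **(R3)** If $g$ is built from $g_1,\dots,g_m$ by finitely many maxima and minima, then $g^o(x;v)\le\max_ig_i^o(x;v)$.

In the rest of this section, $X$ is an infinite-dimensional Banach space. A *null system* is a bounded, countably infinite, biorthogonal family $(e_k,\ell_k)$ in $X\times X^*$ such that $\ell_k(x)\to0$ for every $x$. A map on $X$ *depends only on the system* if it is invariant under translations by vectors of $\bigcap_k\ker\ell_k$. The first lemma is a standard consequence of the Josefson–Nissenzweig theorem [12, Chap. XII], which states that $X^*$ contains a weak-$*$ null sequence of unit vectors.

**Lemma 2.1** (a) *The space $X$ has a null system.*

(b) *Given a null system $(e_k,\ell_k)$ and a finite-dimensional subspace $F$, there is a null system whose vectors are among the $e_k$ and whose functionals are linear combinations of the $\ell_k$ vanishing on $F$.*

*Proof* (a) Let $(x_k^*)$ be a weak-$*$ null sequence of unit vectors. If $G\subset X^*$ is a finite-dimensional subspace, then $d_G(x_k^*)>1/3$ for large $k$. Otherwise, along a subsequence, $\|x_k^*-y_k^*\|\le1/3$ with $y_k^*\to y^*$ in $G$. Weak-$*$ lower semicontinuity gives $\|y^*\|\le1/3$, whence $1\le2/3$.

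Suppose $(e_i,\ell_i)_{i<n}$ are chosen, and let $G$ be the span of these $\ell_i$. Take $k\ge n$ so large that $d_G(x_k^*)>1/3$ and that $y^*:=\sum_{i<n}x_k^*(e_i)\ell_i$ has norm at most $1/n$. The functional $\ell_n:=x_k^*-y^*$ vanishes at $e_1,\dots,e_{n-1}$. Its restriction to $\bigcap_{i<n}\ker\ell_i$ has norm $d_G(\ell_n)>1/3$. Choose $e_n$ in this subspace with $\ell_n(e_n)=1$ and $\|e_n\|\le3$.

(b) Split the indices into groups of $1+\dim F$ elements. In each group, choose a combination $\sum c_k\ell_k$ vanishing on $F$, normalized so that $\max|c_k|=c_{k_0}=1$, and pair it with $e_{k_0}$. □

The next lemma constructs one tube through the origin. Where $b>0$, the map $x\mapsto x-Q(x)$ collapses the fibres of the tube, and $h$ decreases along them.

**Lemma 2.2** *Let $(e_k,\ell_k)$ be a null system with all norms at most $M$, and put $|x|:=\sup_k|\ell_k(x)|$. There are an absolute constant $\eta>0$, a constant $C$ depending only on $M$, and $C$-Lipschitz maps*
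$$Q:X\to B[0,C],\qquad b:X\to[0,1],\qquad h:X\to[-1,1],$$
*depending only on the system, with the following properties. If $|x|\le\eta$, then $b(x)=1$. If $b(x)>0$, there is $z\in\operatorname{span}\{e_k\}$ with*
$$dQ(x;z)=z,\qquad db(x;z)=0,\qquad dh(x;z)<0 .$$

*Proof* Index the system by $\mathbb Z\cup\{*\}$. Fix a compactly supported $C^\infty$ function $\sigma$ with $\sigma(s)=s$ on $[-2,2]$ and $\sigma\ge0$ on $[0,+\infty[$. Let $\kappa(s):=\cos^2(\pi s/2)$ for $|s|\le1$ and $\kappa(s):=0$ otherwise, so that $\sum_{k\in\mathbb Z}\kappa(t-k)=1$. Put
$$p(t):=\sum_{k\in\mathbb Z}\big(\sigma(t-k)-\sigma(-k)\big)e_k,\qquad q(t):=e_*-p'(t),\qquad\lambda_t:=\sum_{k\in\mathbb Z}\kappa(t-k)\ell_k .$$
These maps of $t$ are $C^1$, and they and their derivatives are bounded in terms of $M$. We have $p(0)=0$ and $|\lambda_t(x)|\le|x|$. For an absolute constant $L\ge1$,
$$|p'(t)|\le L,\qquad|q(t)|\le L,\qquad|(\lambda_t-\lambda_s)(x)|\le L|t-s|\,|x| .$$
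The definitions also give $\ell_*(p(t))=0$, $\ell_*(q(t))=1$, $\lambda_t(q(t))=-1$ and
$$\lambda_t\big(p(s)-p(t)\big)=s-t\quad\text{if }|s-t|\le1. \tag{2.2}$$
Finally, $|p(s)-p(t)|\ge\min\{1,|s-t|\}$. To see this for $t<s$, evaluate $\ell_k$ with $t-k\in[-2,-1]$.

Call $t$ a *parameter* of $x$ if $|x-p(t)|\le1/(4L)$ and $\lambda_t(x-p(t))=0$. Put
$$\rho(x):=\inf_s|x-p(s)|,\qquad\varepsilon_0:=\frac1{4L(1+L)},\qquad O:=\{\rho<\varepsilon_0\}.$$

**Claim.** *Each $x\in O$ has a unique parameter $\tau(x)$. Moreover $|x-p(\tau(x))|\le(1+L)\rho(x)$ and $\operatorname{lip}\tau(x)\le2M$.*

Let $t,t'$ be parameters of $x,x'$ with $|x-x'|<1/2$. Then $|p(t)-p(t')|<1$, so $|t-t'|<1$. By (2.2),
$$t'-t=(\lambda_{t'}-\lambda_t)\big(x'-p(t')\big)+\lambda_t(x'-x).$$
The first term on the right has modulus at most $|t'-t|/4$, so $|t'-t|\le2|x'-x|$. This gives uniqueness and the Lipschitz bound.

If $\alpha:=|x-p(s)|<\varepsilon_0$, then on $[s-\alpha,s+\alpha]$ we have $\lambda_t(x-p(t))=\lambda_t(x-p(s))+s-t$. By the intermediate value theorem this vanishes at some $t$ in the interval, and $|x-p(t)|\le(1+L)\alpha$. The claim follows.

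For $x\in O$ and $(t,y)\in\mathbb R\times X$, define
$$Q_0(x):=p(\tau(x))+\ell_*(x)\,q(\tau(x)),\qquad P(x):=x-Q_0(x),$$
$$\Psi(t,y):=y+p(t)+\lambda_t(y)\,q(t).$$
Then $\ell_*(P(x))=0$ and $\lambda_{\tau(x)}(P(x))=\ell_*(x)$, so $x=\Psi(\tau(x),P(x))$. Using also $|\ell_*(x)|\le\rho(x)$, we get
$$\frac{\rho(x)}{1+L}\le|P(x)|\le(1+2L)\rho(x). \tag{2.3}$$
Let $\varepsilon_1:=\varepsilon_0/(2+2L)$. If $\ell_*(y)=0$ and $|y|\le\varepsilon_1$, the point $x=\Psi(t,y)$ satisfies $|x-p(t)|\le\varepsilon_0/2$, $\lambda_t(x-p(t))=0$ and $\ell_*(x)=\lambda_t(y)$. Hence, for such $y$ and all $t$,
$$\tau(\Psi(t,y))=t,\qquad P(\Psi(t,y))=y. \tag{2.4}$$

On $O$, set
$$\theta:=(1-|P|/\varepsilon_1)^+,\qquad Q:=[4\theta]\,Q_0,\qquad b:=[4\theta-1],\qquad h:=-\tfrac12\,\theta\arctan\tau,$$
and extend these maps by zero. They depend only on the system, and by (2.3) they vanish on the open set $\{\rho>\varepsilon_0/2\}$. On $O$, they and their local Lipschitz constants are bounded in terms of $M$. This provides $C$. If $|x|\le\eta:=\varepsilon_1/(2+4L)$, then $\rho(x)\le\eta$, so $\theta(x)\ge1/2$ and $b(x)=1$.

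Suppose $b(x)>0$, so that $Q=Q_0$ near $x$. Let $z:=\partial_t\Psi(\tau(x),P(x))$, which lies in $\operatorname{span}\{e_k\}$. Since $\Psi$ is $C^1$, (R1) applies to $c(x',t):=\Psi(\tau(x')+t,P(x'))$. By (2.4), $dP(x;z)=0$ and $d\tau(x;z)=1$. Thus $d\theta(x;z)=0$, and the three required relations follow. □

Countably many such tubes cover the space. We now collapse a bounded number of them at each point.

**Lemma 2.3** *Given a null system $(e_k,\ell_k)$ and $\delta>0$, there are a map $D:X\to B[0,\delta]$ and 1-Lipschitz functions $a:X\to\,]0,1]$ and $h:X\to[-1,1]$, all depending only on the system, such that $\operatorname{lip}D\le1/a$ and, for each $x\in X$, some $z\in\operatorname{span}\{e_k\}$ satisfies*
$$dD(x;z)=z,\qquad da(x;z)=0,\qquad dh(x;z)<0 .$$

*Proof* Split the system into disjoint infinite subsystems numbered by $n\ge1$. Lemma 2.2 gives maps $(Q_n,b_n,h_n)$ with a common constant $C$. Since $(\ell_k)$ is bounded and weak-$*$ null, every point has a neighbourhood on which $b_n\equiv1$ for all large $n$. Therefore
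$$a_0:=\sup_{n\ge1}\Big(2^{-n}\inf_{k\ge n}b_k\Big)$$
takes its values in $]0,1/2]$, is $C$-Lipschitz, and is locally a Lipschitz function of finitely many $b_k$. If $a_0(x)\ge2^{-n}$, the supremum is attained at an index at most $n$, so $b_n(x)>0$.

Let $\omega:\mathbb R\to[0,1]$ be 2-Lipschitz, equal to $1$ on $[1,2]$ and to $0$ outside $]1/2,4[$. Put
$$D_0:=\sum_{n\ge1}\omega(2^na_0)\,Q_n,\qquad h_0:=\sum_{n\ge1}2^{-n}h_n .$$
Near $x$, only the indices with $1/2\le2^na_0(x)\le4$ contribute to $D_0$, and there are at most four of them. Hence $\|D_0\|\le4C$ and $\operatorname{lip}D_0\le4(C+8C^2/a_0)\le C'/a_0$ for a constant $C'$.

Given $x$, choose $n$ with $1\le2^na_0(x)<2$. Then $b_n(x)>0$, and we take the vector $z$ of Lemma 2.2 for the $n$th subsystem. By biorthogonality, the maps attached to the other subsystems are invariant along $\mathbb Rz$. Thus $da_0(x;z)=0$, $dD_0(x;z)=z$ and $dh_0(x;z)<0$.

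It remains to put $D:=sD_0(\cdot/s)$, $a:=c\,a_0(\cdot/s)$ and $h:=c\,h_0(\cdot/s)$, with $s:=\delta/(4C)$ and $c:=\min\{1,s/C,1/C'\}$. □

We next glue these maps at varying scales while respecting a vector field. Let $V:X\to X$ be Lipschitz, with flow $(\varphi_t)_{t\in\mathbb R}$, and let $N\subset X$ be open. Call a function *adapted* if it is constant on every orbit arc contained in $N$. By (R1), a Lipschitz adapted function $\psi$ satisfies
$$d\psi(y;V(y))=0\quad\text{for all }y\in N. \tag{2.5}$$

**Proposition 2.1** *Let $(\psi_\alpha)$ be a family of adapted 1-Lipschitz functions from $X$ to $[0,1]$. Assume that each set $V(\{\psi_\alpha>0\})$ lies in a finite-dimensional subspace $F_\alpha$. Put $r:=\sup_\alpha\psi_\alpha$ and $\Omega:=\{r>0\}$.*

*There are a locally Lipschitz map $\Phi:\Omega\to\Omega$ and 1-Lipschitz functions $u_+,u_-$ on $X$, positive on $\Omega$ and zero elsewhere, such that for $x\in\Omega$ and $y:=\Phi(x)$:*

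(a) *$\|x-y\|\le r(y)$ and $u_\pm(x)\le r(y)$;*

(b) *some $z$ satisfies $d\Phi(x;z)=0$ and $du_+(x;z)<0<du_-(x;z)$;*

(c) *if $y\in N$, then $v:=V(y)$ satisfies $d\Phi(x;v)=v$ and $du_\pm(x;v)=0$.*

*Proof* We begin with the well-ordering device from the proof of Stone's paracompactness theorem. Well-order the indices $\alpha$. For a pair $j=(\alpha,n)$ with $n\ge1$, call $n$ the *level* of $j$, and put
$$\theta_j:=\Big[\min\Big\{2^n\psi_\alpha-1,\ 1-2^n\sup_{\alpha'<\alpha}\psi_{\alpha'}\Big\}\Big],$$
an empty supremum being $0$. At a given level the sets $\{\theta_j>0\}$ are pairwise disjoint. If $y\in\Omega$ and $\alpha$ is the first index with $\psi_\alpha(y)>0$, then $\theta_{(\alpha,n)}(y)=1$ for large $n$. Define
$$A:=\sup_j4^{-n}\big(\theta_j-\tfrac45\big)^+,\qquad\gamma_j:=\min\{\theta_j,\,1-4^nA\},\qquad\beta_j:=[5\gamma_j-3].$$
All these functions are adapted, and $\gamma_j$ is $4^n$-Lipschitz. The function $A$ is 1-Lipschitz, less than $1$, and positive exactly on $\Omega$.

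Let $J(y):=\{j:\gamma_j(y)>0\}$. This set is empty for $y\notin\Omega$. For $y\in\Omega$ it contains at most one pair of each level, and
$$\psi_\alpha(y)>2^{-n}\quad\text{and}\quad4^n<1/A(y)\qquad\text{for all }(\alpha,n)\in J(y). \tag{2.6}$$
In particular it has at most $1/A(y)$ elements.

**Claim 1.** *Let $y\in\Omega$. Then $A(y)\le r(y)$, and $\beta_j(y)=1$ for some $j$. For every $j\notin J(y)$, one has $\gamma_j\le1/5$ on $B(y,A(y)/10)$.*

The supremum defining $A(y)$ is attained at some $j=(\alpha,n)$, because each level contributes at most one nonzero term and these terms tend to $0$. For this pair, $\theta_j(y)>4/5$ and $4^nA(y)\le1/5$. Hence $\beta_j(y)=1$ and $A(y)\le2^{-n}<r(y)$.

On the stated ball, $A>A(y)/2$, so $\gamma_j<0$ there if $4^n\ge2/A(y)$. For the remaining $j\notin J(y)$, use $\gamma_j(y)\le0$ and the Lipschitz constant $4^n<2/A(y)$. This proves the claim.

Split a null system into disjoint infinite subsystems $\mathcal S_1,\mathcal S_2,\dots$ For $j=(\alpha,n)$, apply Lemma 2.1(b) to $\mathcal S_n$ and $F_\alpha$, and then Lemma 2.3 with $\delta_n:=8^{-n}/20$. This gives maps $(D_j,a_j,h_j)$. They are invariant along $F_\alpha$, and along the span of the vectors of $\mathcal S_{n'}$ for $n'\ne n$. Put
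$$H(x,y):=\sum_j\beta_j(y)D_j(x).$$
In $H(x,y)-H(x,y')$, each level contributes at most two terms. So $H(x,\cdot)$ is Lipschitz with constant $\sum_n10\cdot4^n\delta_n=1/2$. For $x\in X$, let $\Phi(x)$ be the unique solution $y$ of $y=x-H(x,y)$. The contraction estimate reads
$$\|\Phi(x)-y\|\le2\|x-H(x,y)-y\|\quad\text{for all }x,y\in X. \tag{2.7}$$
In particular,
$$\|\Phi(x'')-\Phi(x')\|\le2\Big\|x''-x'-\sum_j\beta_j(\Phi(x'))\big(D_j(x'')-D_j(x')\big)\Big\|. \tag{2.8}$$
For fixed $x'$ the sum is finite, so $\Phi$ is continuous. If either $x$ or $\Phi(x)$ lies outside $\Omega$, then $\Phi(x)=x$. Hence $\Phi(\Omega)\subset\Omega$.

With $y=\Phi(x)$, define
$$w(x):=\min\Big\{A(y),\ \inf_j\max\{a_j(x),\,2-5\gamma_j(y)\}\Big\},\qquad\chi(x):=\sum_j2^{-n}\beta_j(y)h_j(x),$$
$$u_\pm:=\frac{w^4\,(2\pm\chi)}{300}.$$
By Claim 1, near a point $x\in\Omega$ only the finitely many pairs in $J(\Phi(x))$ affect $w$, $\chi$ and (2.8). Thus $w$ is positive exactly on $\Omega$. Since $|\chi|\le1$, we have $0\le u_\pm\le A\circ\Phi$. By (2.6), $\|x-y\|\le\sum_{2^{-n}<r(y)}\delta_n\le r(y)$. Together with Claim 1, this proves (a).

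**Claim 2.** *The map $\Phi$ is locally Lipschitz on $\Omega$, and $u_\pm$ are 1-Lipschitz on $X$.*

Fix $x\in\Omega$, and let $y:=\Phi(x)$ and $w_0:=w(x)\le A(y)$. If $\gamma_j(y)\ge2/5$, then $a_j(x)\ge w_0$, so $\operatorname{lip}D_j(x)\le1/w_0$. Otherwise $\beta_j$ vanishes near $y$. As $J(y)$ has at most $1/w_0$ elements, (2.8) gives
$$\operatorname{lip}\Phi(x)\le2(1+w_0^{-2})\le4w_0^{-2}.$$
For $j\in J(y)$, the functions $5\gamma_j$ and $\beta_j$ are $5w_0^{-1}$-Lipschitz by (2.6). It follows that $\operatorname{lip}w(x)\le20w_0^{-3}$ and $\operatorname{lip}\chi(x)\le21w_0^{-3}$. Therefore
$$\operatorname{lip}u_\pm(x)\le\frac{3\cdot4\cdot20+21}{300}<1 .$$
The bound $0\le u_\pm\le A\circ\Phi$ shows that $u_\pm$ are also continuous at the points outside $\Omega$. The claim follows.

To prove (b), choose $j=(\alpha,n)$ with $\beta_j(y)=1$, and let $z$ be the vector given at $x$ by Lemma 2.3 for this pair. The other pairs in $J(y)$ have different levels, so their maps are invariant along $\mathbb Rz$. By (2.8), as $x'\to x$ and $t\downarrow0$,
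$$\|\Phi(x'+tz)-\Phi(x')\|\le2\big\|tz-\beta_j(\Phi(x'))\big(D_j(x'+tz)-D_j(x')\big)\big\|=o(t).$$
So $d\Phi(x;z)=0$. By (R2), $dw(x;z)=0$ and $d\chi(x;z)=2^{-n}dh_j(x;z)<0$, which gives (b).

To prove (c), note that $v\in F_\alpha$ for every $j=(\alpha,n)\in J(y)$, by (2.6). So $D_j,a_j,h_j$ are invariant along $\mathbb Rv$ for all these pairs. Put $y':=\Phi(x')$ and apply (2.7) to $x'+tv$ and $y'+tv$. Using (2.5), we obtain
$$\|\Phi(x'+tv)-y'-tv\|\le2\sum_{j\in J(y)}|\beta_j(y'+tv)-\beta_j(y')|\,\|D_j(x')\|=o(t).$$
So $d\Phi(x;v)=v$. By (2.5) and (R2), the functions $A\circ\Phi$, $\gamma_j\circ\Phi$ and $\beta_j\circ\Phi$ have zero derivative at $x$ along $v$. Hence $dw(x;v)=d\chi(x;v)=0$, and (c) follows. □

## 3 Representations of epi-Lipschitz sets as sublevels without critical points

Given 1-Lipschitz functions $f_1,\dots,f_m$ on a normed space $X$, put
$$\Omega:=\{x:\text{some $v$ satisfies } f_i^o(x;v)<0\text{ for all $i$ with }f_i(x)=0\}. \tag{3.1}$$
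A vector which works at $x$ also works near $x$, so $\Omega$ is open. We apply Proposition 2.1 to a field transversal to the zero sets of the $f_i$.

**Proposition 3.1** *Let $X$ be an infinite-dimensional Banach space, let $f_i$ and $\Omega$ be as above, and let $\Lambda\ge1$. There are a function $R:\Omega\to\,]0,1/\Lambda]$, a locally Lipschitz map $\Phi:\Omega\to\Omega$, and 1-Lipschitz functions $u_\pm$ on $X$, positive on $\Omega$ and zero elsewhere, such that for each $x\in\Omega$:*

(a) *$\|\Phi(x)-x\|\le R(x)$ and $u_\pm(x)\le R(x)$;*

(b) *some $z$ satisfies $d\Phi(x;z)=0$ and $du_+(x;z)<0<du_-(x;z)$;*

(c) *if $K(x):=\{i:|f_i(x)|\le\Lambda R(x)\}$ is nonempty, some $v$ satisfies $d\Phi(x;v)=v$, $du_\pm(x;v)=0$, and*
$$f_i^o(x;v)<0,\qquad f_i^o(\Phi(x);v)<0\qquad\text{for all }i\in K(x).$$

*Proof* We may assume $\Omega\ne\emptyset$. We first build a field of pseudo-gradient type (compare [6]). By Stone's theorem [13, Theorem 4.4.1], every open cover of a metric space has an open refinement which is locally finite and $\sigma$-discrete. So $\Omega$ has a locally finite open cover $\bigcup_{n\ge1}\mathcal U_n$ such that each $\mathcal U_n$ is a disjoint family and, on each member $U$, a single vector $v_U\in B[0,1]$ works in (3.1). Put
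$$V:=\sum_{n\ge1}2^{-n}\sum_{U\in\mathcal U_n}\min\{1,d_{X\setminus U}\}\,v_U .$$
This field is 2-Lipschitz and vanishes outside $\Omega$, so its flow $(\varphi_t)$ preserves $\Omega$. Near each point of $\Omega$, its values lie in a finite-dimensional subspace. By sublinearity,
$$f_i^o(y;V(y))<0\quad\text{if }y\in\Omega\text{ and }f_i(y)=0. \tag{3.2}$$

Let $y\in\Omega$. By (3.2) and (R1), the function $t\mapsto f_i(\varphi_ty)$ is positive just before each of its zeros and negative just after. It therefore has at most one zero. Consequently the open set
$$N:=\bigcup_{i=1}^m\{y:f_i(\varphi_{-1}y)>0>f_i(\varphi_1y)\}$$
contains every point of $\Omega$ at which some $f_i$ vanishes.

Fix $\xi\in\Omega$. If $y\in\operatorname{cl}N$, then $f_i(\varphi_sy)=0$ for some $i$ and some $|s|\le1$. The orbit of $\xi$ meets the zero sets at no more than $m$ times, so there is $T>0$ with $\varphi_{\pm T}\xi\notin\operatorname{cl}N$.

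**Claim.** *The arc $\{\varphi_s\xi:|s|\le T\}$ has an open neighbourhood $W_\xi\subset\Omega$ such that $V(W_\xi)$ spans a finite-dimensional space and, for some $\delta_\xi\in\,]0,1]$,*
$$y\in W_\xi,\quad\|x-y\|\le\delta_\xi,\quad|f_i(x)|\le\delta_\xi\quad\Longrightarrow\quad y\in N\ \text{ and }\ f_i^o(x;V(y))<0. \tag{3.3}$$

By compactness it suffices to find such a neighbourhood and constant for a single point $y_0\in\Omega$. If $f_i(y_0)\ne0$, the premise of (3.3) fails once both are small. If $f_i(y_0)=0$, use the openness of $N$, (3.2) and the upper semicontinuity of $f_i^o$. This proves the claim.

Choose $\varepsilon>0$ such that $\varphi_s(B(\xi,\varepsilon))$ lies in $W_\xi$ for $|s|\le T$ and misses $N$ for $s=\pm T$. Let $\zeta:=(\varepsilon-\|\cdot-\xi\|)^+$ and
$$\psi_\xi(y):=c\int_{-T}^T\zeta(\varphi_sy)\,ds .$$
The maps $\varphi_s$, $|s|\le T$, are uniformly Lipschitz by Gronwall's inequality. So for small $c>0$ the function $\psi_\xi$ is 1-Lipschitz and at most $\delta_\xi/(2\Lambda+2)$. It is positive at $\xi$ and vanishes outside $W_\xi$. It is adapted, since for $y\in N$
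$$\frac{d}{dt}\Big|_{t=0}\psi_\xi(\varphi_ty)=c\,\big(\zeta(\varphi_Ty)-\zeta(\varphi_{-T}y)\big)=0 .$$

Apply Proposition 2.1 to $(\psi_\xi)_{\xi\in\Omega}$, whose supremum $r$ is positive exactly on $\Omega$, and put $R:=r\circ\Phi$. Assertions (a) and (b) follow at once.

For (c), let $y:=\Phi(x)$ and choose $\xi$ with $\psi_\xi(y)>r(y)/2$. Then $y\in W_\xi$ and $(\Lambda+1)R(x)\le\delta_\xi$. For $i\in K(x)$, the numbers $\|x-y\|$, $|f_i(x)|$ and $|f_i(y)|$ are therefore at most $\delta_\xi$. Applying (3.3) to the pairs $(x,y)$ and $(y,y)$ gives $y\in N$ and the two inequalities for $v:=V(y)$. Proposition 2.1(c) gives the rest. □

Completeness can now be dropped. Let $\widehat X$ be the completion of a normed space $X$, and let $g$ be Lipschitz near $x\in X$ in $\widehat X$. For $v\in X$, density gives $(g|_X)^o(x;v)=g^o(x;v)$. Since $g^o(x;\cdot)$ is continuous, finitely many such functions have a common direction of negative Clarke derivative in $\widehat X$ if and only if their restrictions have one in $X$.

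**Proposition 3.2** *Let $f_1,\dots,f_m$ be 1-Lipschitz functions on an infinite-dimensional normed space $X$, and define $\Omega$ by (3.1). There are 1-Lipschitz functions $g_1,\dots,g_m$, vanishing outside $\Omega$, such that for each $x\in\Omega$:*

(a) *$g_i(x)$ has the same sign as $f_i(x)$, and $g_i=f_i$ near $x$ if $f_i(x)=0$;*

(b) *$0\notin\operatorname{co}\bigcup_{i=1}^m\partial g_i(x)$.*

*Proof* By the preceding remark, we may extend the $f_i$ to $\widehat X$ and assume that $X$ is complete. Apply Proposition 3.1 with $\Lambda=1$, and put
$$g_i:=\max\{-u_-,\min\{f_i,u_+\}\}.$$
These functions are 1-Lipschitz and vanish outside $\Omega$. They satisfy (a) because $u_\pm>0$ on $\Omega$.

Let $x\in\Omega$. For $i\notin K(x)$, the function $g_i$ coincides near $x$ with $u_+$ or with $-u_-$. If $K(x)$ is empty, then $g_i^o(x;z)<0$ for all $i$. Otherwise take $v$ from Proposition 3.1(c). For all $t>0$, sublinearity gives
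$$u_+^o(x;v+tz)<0,\qquad(-u_-)^o(x;v+tz)<0 .$$
For small $t>0$ we also have $f_i^o(x;v+tz)<0$ for all $i\in K(x)$. By (R3), $g_i^o(x;v+tz)<0$ for all $i$. In both cases (2.1) yields (b). □

We first treat a set which need not be epi-Lipschitz. By (1.2), the critical set obtained below is the smallest one possible.

**Theorem 3.1** *Let $S$ be a nonempty closed subset of an infinite-dimensional normed space $X$, with $S\ne X$. Let $Z$ be the set of boundary points at which $S$ is not epi-Lipschitz. There is a 1-Lipschitz function $g:X\to\mathbb R$ such that:*

(a) *$S=\{g\le0\}$ and $\operatorname{bdry}S=\{g=0\}$;*

(b) *$g=\Delta_S$ on a neighbourhood of $(\operatorname{bdry}S)\setminus Z$;*

(c) *the set of critical points of $g$ is exactly $Z$.*

*Proof* Apply Proposition 3.2 with $m=1$ and $f_1=\Delta_S$. By (1.1), $\Omega=X\setminus Z$. Both $g$ and $\Delta_S$ vanish on $Z$, so (a) and (b) hold. There is no critical point outside $Z$, and every point of $Z$ is critical by (1.2). □

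The global representation is our main result.

**Theorem 3.2** *Let $S$ be a nonempty closed subset of an infinite-dimensional normed space $X$, with $S\ne X$. The following are equivalent:*

(a) *$S$ is epi-Lipschitz;*

(b) *there is a 1-Lipschitz function $g:X\to\mathbb R$ such that*
$$S=\{g\le0\},\qquad g=\Delta_S\ \text{ near }\operatorname{bdry}S,\qquad0\notin\partial g(x)\ \text{ for all }x\in X; \tag{3.4}$$

(c) *for each $\varepsilon\in\,]0,1[$ there is a locally Lipschitz function $g:X\to\mathbb R$ satisfying (3.4) and $|g-\Delta_S|\le\varepsilon\min\{1,|\Delta_S|\}$.*

*In (b) and (c), every sublevel set of $g$ is epi-Lipschitz.*

*Proof* The last assertion and the implications (b) ⇒ (a) and (c) ⇒ (a) follow from (1.2). Theorem 3.1 gives (a) ⇒ (b).

Assume (a), and let $f$ be the 1-Lipschitz extension of $\Delta_S$ to $\widehat X$. The corresponding set $\Omega$ contains $X$ by (1.1). Apply Proposition 3.1 with $\Lambda=3/\varepsilon$, and define on $\Omega$
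$$G:=f\circ\Phi+u_+,\qquad\mu:=\varepsilon(|f|-u_+)^+,\qquad g:=\max\{f-\mu,\min\{G,f+\mu\}\}.$$
The function $g$ is locally Lipschitz. Since $|G-f|\le2R\le\varepsilon$, we have $|g-f|\le\varepsilon\min\{1,|f|\}$, so $g$ has the sign of $f$. Also $g=f$ on the open set $\{|f|<u_+\}$, which contains $\operatorname{bdry}S$.

Let $x\in\Omega$. If $|f(x)|>\Lambda R(x)$, then $\mu(x)>2R(x)$, so $g=G$ near $x$. By (R2), $g^o(x;z)=du_+(x;z)<0$.

Otherwise take $v$ from Proposition 3.1(c). By (R2), $G^o(x;v)\le f^o(\Phi(x);v)<0$. The function $f$ and the four functions $(1\pm\varepsilon)f\pm\varepsilon u_+$ also have negative Clarke derivative at $x$ along $v$. As $g$ is built from these six functions by maxima and minima, (R3) gives $g^o(x;v)<0$. The restriction of $g$ to $X$ thus satisfies (c). □

In finite dimensions, any continuous function representing a compact set attains its minimum, so Theorem 3.2 fails. The next result gives the exact obstruction for locally Lipschitz representations. Its finite-dimensional part uses the classical device of pushing isolated critical points to infinity (see [16] for functions without critical points on open manifolds).

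**Theorem 3.3** *Let $S$ be a nonempty closed subset of an arbitrary normed space $X$, with $S\ne X$. There is a locally Lipschitz function $g$ without critical points such that $S=\{g\le0\}$ if and only if $S$ is epi-Lipschitz and no connected component of $X\setminus\operatorname{bdry}S$ is relatively compact.*

*Proof* Put $\Gamma:=\operatorname{bdry}S$. If $g$ exists, then $S$ is epi-Lipschitz by (1.2). Moreover $g=0$ on $\Gamma$, so $g$ would have a local extremum in any relatively compact component of $X\setminus\Gamma$.

For the converse, Theorem 3.2 settles the infinite-dimensional case. If $\dim X=1$, the assumptions force $S$ to be a half-line, and an affine function works. So let $X$ be Euclidean of dimension at least $2$.

By [8], $S=\{f\le0\}$ for a Lipschitz function $f$ which is $C^\infty$ outside $\Gamma$ and has no critical point on $\Gamma$. Subtract from $f$ a nonnegative $C^\infty$ function which is positive exactly on $\operatorname{int}S$. The new $f$ is locally Lipschitz, keeps the other properties, and vanishes only on $\Gamma$.

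Morse functions are dense in the strong $C^\infty$ topology [17, Chap. 6, Theorem 1.2]. Hence there is a Morse function $f_0$ on $X\setminus\Gamma$ with
$$|f_0-f|+\|\nabla f_0-\nabla f\|<\min\{|f|,d_\Gamma^2\}.$$
Put $f_0:=0$ on $\Gamma$. Then $f_0-f$ is $C^1$ on $X$, with zero derivative on $\Gamma$. So $f_0$ is locally Lipschitz and has the sign of $f$, and its critical set is closed, discrete and disjoint from $\Gamma$.

**Claim.** *For every closed ball $B$, the union of the bounded components of $X\setminus(\Gamma\cup B)$ is bounded.*

The closure of such a component meets $B$, since otherwise it would be a bounded component of $X\setminus\Gamma$. So the component either lies inside a fixed larger concentric sphere or meets that sphere. By the epigraph description, each point of the sphere has a neighbourhood $U$, disjoint from $B$, such that $U\setminus\Gamma$ has at most two components. By compactness only finitely many components meet the sphere, which proves the claim.

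Put $B_{-1}=B_0=\emptyset$. Choose increasing closed balls $B_1,B_2,\dots$, centred at $0$ and with radii tending to infinity, such that $B_n$ contains all bounded components of $X\setminus(\Gamma\cup B_{n-1})$. This inclusion also holds for $n=0$, by assumption.

Suppose that $f_n$ has the sign of $f$ and that its critical set $C_n$ is closed, discrete and disjoint from $\Gamma\cup B_n$. Each of the finitely many points of $C_n\cap B_{n+1}$ lies in an unbounded component of $X\setminus(\Gamma\cup B_{n-1})$. This component stays connected after removal of a closed discrete set, and the compactly supported diffeomorphisms of a connected open set act transitively on it. We can therefore move these points out of $B_{n+1}$ one at a time, fixing the other critical points.

We obtain a diffeomorphism $\Theta$ of $X$, compactly supported in $X\setminus(\Gamma\cup B_{n-1})$ and preserving each component of this set, with $\Theta(C_n)\cap B_{n+1}=\emptyset$. Then $f_{n+1}:=f_n\circ\Theta^{-1}$ satisfies the induction hypothesis and equals $f_n$ on $B_{n-1}$. The limit $g:=\lim f_n$ equals $f_n$ on $B_{n-1}$ for every $n$, so it has the required properties. □

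## 4 Application in mathematical programming and remaining questions

### 4.1 Systems of constraints qualified at every point

For several sets, Proposition 3.2 yields the Mangasarian–Fromovitz condition at every point of the space, feasible or not, and for all constraints, active or not.

**Proposition 4.1** *Let $S_1,\dots,S_m$ be nonempty proper closed subsets of an infinite-dimensional normed space $X$. The following are equivalent:*

(a) *for each $x\in\bigcup_i\operatorname{bdry}S_i$, the cones $I(S_i;x)$ with $x\in\operatorname{bdry}S_i$ have a common point;*

(b) *there are 1-Lipschitz functions $g_i$, equal to $\Delta_{S_i}$ near $\operatorname{bdry}S_i$, such that $S_i=\{g_i\le0\}$ and*
$$0\notin\operatorname{co}\bigcup_{i=1}^m\partial g_i(x)\quad\text{for all }x\in X. \tag{4.1}$$

*Proof* By (1.1), (a) says that $\Omega=X$ in (3.1) for $f_i=\Delta_{S_i}$. Proposition 3.2 then gives (b). The converse follows from (2.1) and (1.2). □

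With these functions, multipliers exist for every right-hand side. Let $f$ be locally Lipschitz, let $c\in\mathbb R^m$, and let $\bar x$ be a local solution of
$$\text{Minimize } f(x)\quad\text{subject to}\quad g_i(x)\le c_i,\quad i=1,\dots,m .$$
No direction has negative Clarke derivative at $\bar x$ for $f$ and for all the active $g_i$. By (2.1), $0$ is a convex combination of their subgradients, and by (4.1) the weight of $f$ is positive. Hence there are $\lambda_i\ge0$ with
$$0\in\partial f(\bar x)+\sum_{i=1}^m\lambda_i\,\partial g_i(\bar x),\qquad\lambda_i\big(g_i(\bar x)-c_i\big)=0 .$$

### 4.2 Limits of the results

The absence of critical points cannot in general be made uniform. If $X$ is complete and $S$ is bounded, every Lipschitz function representing $S$ is bounded below. Ekeland's variational principle then gives subgradients of arbitrarily small norm.

In finite dimensions, "locally Lipschitz" cannot be replaced by "Lipschitz" in Theorem 3.3. The set $S=\{(s,t):s\ge0,\ |t|\le e^{-s}\}$ satisfies the conditions of that theorem. However, any Lipschitz function representing it tends to $0$ at infinity within $S$, and so attains a global minimum.

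Finally, assertions (b) and (c) of Theorem 3.2 are obtained with different functions. We do not know whether, in every infinite-dimensional normed space, a single globally Lipschitz function can satisfy both (3.4) and the estimate in (c).
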